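\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}[thm]
\newtheorem{lem}{Lemma}
\newcommand{\Y}{\mathcal Y}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\Q}{\mathbf Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pf}{\noindent\textit{Proof:} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\title{A Prime-Power Condition for Winning at Large Bingo Games\\ with Cards of Limited Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A syndicate can beat a quick-pick crowd in a lottery with no take by buying every ticket. We ask whether coordination still pays when tickets overlap and are too numerous to buy, as in Bingo. The answer turns on an arithmetic condition. Consider large games with no take in which a card holds a fixed fraction $\rho$ of the numbers called by the end of play. Among balanced strategies, whose cards overlap asymptotically no more than chance predicts, a positive limiting return is possible if and only if $1/(1-\rho)$ is a prime power. If $\rho<1/2$, no strategy whose cards pairwise share at most half of their numbers has a positive limiting return. At $\rho=1/2$ such a strategy earns 8.3\% against a crowd of its own size. The proof shows that a limited-overlap strategy with an edge must contain projective geometries. The results are asymptotic, and strategies with heavier overlaps are not settled.
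\end{abstract}

\section{Introduction}

Take a Bingo game with 7 balls in which a \$1 card lists 4 numbers and the first cards to be completed share the pot. A crowd buys 7 random cards. A syndicate also buys 7, namely the complements of the lines of the Fano plane. Any two uncalled balls lie on exactly one line, so after five calls the syndicate has exactly one complete card. Its 7 cards work as efficiently as one of each ticket in a 7-ticket lottery, and Lemma \ref{L:score} below gives it an expected payoff of
\[
 \$14\cdot\tfrac78\left(1-(6/7)^8\right)=\$8.68 .
\]
That is a return of 24\%, earned with only 7 of the 35 possible cards.

Moffitt and Ziemba (2018a) proved that a coordinated syndicate has such an edge in equiprobable jackpot lotteries of any size with no take. They attribute it to cooperation and to the convexity of shared payoffs, and they point to the logistics of buying millions of tickets as a limit to exploiting it. The example suggests that a well-chosen set of cards, called a \emph{wheel}, could stand in for the whole pot in any game. One would at least expect the value of coordination to vary continuously with the rules. For wheels of limited overlap in large games, we show that both expectations are wrong.

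Let $\rho$ be the ratio of the size of a card to the length of the game. The paper first sets up the game and shows that a projective geometry gives a winning wheel whenever $1/(1-\rho)$ is a prime power (Theorem \ref{T:win}). That is a short calculation with a classical design.

The main result is the converse (Theorem \ref{T:main}). For every other $\rho$, and under an explicit bound on how many numbers two cards may share, \emph{no} wheel is asymptotically better than random cards. Nothing is assumed about three or more cards, and the number of cards may be exponential in their size. A hypothesis on pairs nevertheless forces a mixed Poisson law for the number of complete cards. For $\rho<1/2$ it is enough that no two cards share more than half of their numbers, and this threshold for $\rho$ is sharp.

\section{Background and Related Work}

In Moffitt and Ziemba (2018a), different tickets win on disjoint events, so the syndicate need only avoid duplicates. Moffitt and Ziemba (2018b) evaluate the same strategy in the Canadian 6/49, and Kim and Skiena (2021) consider how an operator can reduce duplicates among quick picks. In Bingo every two cards can be complete together, and the syndicate's problem becomes one of design.

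Phan and Ugarcovici (2025) compute the duration of generalized Bingo games, and Hemmer and Ong (2026) find optimal boards for a small game played with dice. Baker et al.\ (2025) study games whose cards are the circuits of a matroid, so that ties cannot occur. Our winning wheel is of that kind. In our main proof a matroid is not assumed. It arises on the set of cards.

The complements of a wheel's cards form a partial covering design, and coverings from finite geometries are classical (see Gordon et al., 1995). The closest earlier bounds valid for all wheels are the inequalities of Moon and Moser (1962) and de Caen (1983), which limit how fast the chance of having no complete card can fall. These are analytic bounds. They do not detect prime powers, and at fixed $\rho$ they leave room for an edge. Read backward in time, Bingo is a coupon collector's problem with group drawings, as studied by Falgas-Ravry et al.\ (2016) and Berend and Sher (2025). Hoehner and Kur (2025) prove a geometric analogue of our negative result: random antipodal caps are asymptotically optimal partial coverings of the sphere, in a subexponential range. Their tool is a Gaussian correlation inequality, and no arithmetic exceptions occur.

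We use standard facts on exchangeability (Kallenberg, 2005) and matroids (Oxley, 2011). Two devices are borrowed from spin glass theory: duplicating a point while keeping its overlaps (Panchenko, 2013), and exchanging a planted point with a posterior sample (Nishimori, 2001). The one deep input is the following theorem.

\medskip
\noindent\textbf{Growth Rate Theorem} (Geelen, Kung and Whittle, 2009). \textit{For a minor-closed class of finite matroids, at least one of the following holds: (1) its simple members of rank $k$ have $O(k^2)$ elements; (2) it contains all $GF(q)$-representable matroids for some prime power $q$; (3) it contains all simple matroids of rank 2.}

\section{Bingo}

The balls $1,\dots,n$ are called in uniformly random order. A \emph{card} is a set of $r$ numbers and costs \$1. It is \emph{complete} once all of its numbers have been called. The first cards to be completed share all the money bet equally. The notation is:
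\begin{itemize}
\item $s$, the number of cards in the syndicate's wheel.
\item $c$, the number of cards in the crowd, chosen independently and uniformly.
\item $R$, the syndicate's expected gain divided by $s$. By symmetry, random cards give $R=0$.
\item $\pi(j)=\binom jr/\binom nr$, the probability that a given card is complete after $j$ calls.
\item $J$, the least $j$ with $s\pi(j)\ge1$. We call it the \emph{length} of the game.
\item $X_t$, the number of syndicate cards that are complete after $J-t$ calls, for $t\in\Z$.
\end{itemize}
By \emph{large games of density} $\rho\in(0,1)$ we mean a sequence of games with $s\to\infty$, $r\to\infty$ and $r/J\to\rho$. Throughout, $\delta=1-\rho$.

Since $\pi(j-1)/\pi(j)=1-r/j$, we have $(1-r/J)^{n-J+1}\le\pi(J-1)<1/s$, and so $n-J\to\infty$. Also, every subsequence has a further subsequence along which
\begin{equation}\label{E:mean}
 E[X_t]=s\pi(J-t)\to\lambda\delta^t\quad\text{for all }t\in\Z
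\end{equation}
for some $\lambda\in[1,1/\delta]$. If $r/n\to\rho$ and $\log s=o(n)$, then $\pi(j)\le(1-r/n)^{n-j}$ gives $J/n\to1$. In that case the density is just the fraction of the numbers that appear on a card.

Give each card an independent uniform \emph{label} $u\in[0,1]$. If the card is completed at call $j$, its \emph{score} is $(1-u)\pi(j-1)+u\pi(j)$. Each score is uniform on $[0,1]$. Let $S$ be $s$ times the syndicate's least score.

\begin{lem}[Expected Return]\label{L:score}
We have $R=(1+c/s)\,E[(1-S/s)^c]-1$. If $s\to\infty$ and $\liminf P[S>v]\ge e^{-v}$ for every $v>0$, then $\limsup R\le0$, however $c$ varies.
\end{lem}

\pf Paying the whole pot to the least score does not change expected payoffs. Given the order of the balls, the crowd's scores are independent and uniform. This proves the formula.

For the second claim we may assume $c/s\to\kappa\in[0,\infty]$. If $\kappa=0$, use $R\le c/s$. If $\kappa=\infty$, note that each card wins with probability at most $1/(c+1)$, so $R\le(s+c)/(c+1)-1\to0$. Otherwise Fatou's lemma gives
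\[
 E[(1-S/s)^c]\le1-\int_0^\infty\frac cs\,e^{-cv/s}P[S>v]\,dv\le\frac1{1+\kappa}+o(1).
\]
\done

\section{A Winning Wheel for Each Prime Power}

Let $q$ be a prime power. Identify the $n=q^D$ balls with the vectors of $GF(q)^D$. The \emph{projective wheel} consists of the complements of the $s=(n-1)/(q-1)$ hyperplanes through the origin. With $\rho=1-1/q$, each card has $r=\rho n$ numbers and any two share exactly $\rho r$. For $k\ge0$ put
\[
 \lambda_k=\frac{q^{-k}}{q-1},\qquad F_k=\prod_{i>k}(1-q^{-i}).
\]

\begin{thm}[Return of the Projective Wheel]\label{T:win}
If $q$ is fixed, $D\to\infty$ and $c/s\to\kappa\in(0,\infty)$, then
\[
 R\to\frac{1+\kappa}{\kappa}\sum_{k\ge0}F_k\left(e^{-\kappa\lambda_k}-e^{-\kappa q\lambda_k}\right)-1>0 .
\]
\end{thm}

\pf Some card is complete exactly when the uncalled vectors fail to span. One call lowers the dimension of their span by at most one, so the wheel's first complete card comes alone.

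When $D+k$ balls remain, they differ in law from independent uniform vectors by $O(D^2/n)$ in total variation. They therefore span with probability $F_k+o(1)$, and $s\pi(n-D-k)\to\lambda_k$. The wheel is first completed at the next call with probability tending to $F_k-F_{k-1}=F_kq^{-k}$, where $F_{-1}=0$. So the limit law of $S$ has density $F_k$ on $(\lambda_k,q\lambda_k)$, an interval of length $q^{-k}$. Lemma \ref{L:score} gives the formula.

Finally, $F_k<\exp(-\sum_{i>k}q^{-i})=e^{-\lambda_k}$. On the $k$-th interval the limit of $P[S>v]$ is therefore $F_k(1-(v-\lambda_k))<e^{-v}$, and the limiting return is positive.
\done

For $q=2$ and $\kappa=1$ the sum is $0.5417$, and the return is $8.3\%$.

\subsection{Where the Edge Comes From}

Two cards of the projective wheel are complete together asymptotically as often as two random cards, so the wheel does not win by reducing collisions between pairs. It wins by concentrating them. When two cards are complete, so are the other $q-1$ cards on their projective line. The waste is packed into a few draws, which leaves fewer draws with no complete card. The next section shows that this is the only mechanism open to a wheel of limited overlap.

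\section{Games without a Winning Wheel}

Suppose two cards share at most $\theta r$ numbers. Given that one is complete and that a random called ball is not on it, the chance that this ball is not on the other, also complete, is asymptotically at most
\[
 \beta=1-(1-\theta)\rho/\delta .
\]
Chance overlap corresponds to $\theta=\rho$ and $\beta=\delta$.

\begin{thm}[Random Cards Cannot Be Beaten]\label{T:main}
Fix $\rho\in(0,1)$ and $\theta\in[\rho,1)$. Suppose that
\begin{equation}\label{E:hyp}
 \beta^2<\delta\quad\text{and}\quad[\delta,\beta]\text{ contains no reciprocal of a prime power.}
\end{equation}
In large games of density $\rho$, take any wheels in which two cards share at most $\theta r$ numbers. Then
\begin{enumerate}
\item[(i)] $\liminf P[S>v]\ge e^{-v}$ for every $v>0$;
\item[(ii)] $\limsup R\le0$, for every size of crowd;
\item[(iii)] for each $t$, every limit law of $X_t$ is a mixture of Poisson laws.
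\end{enumerate}
\end{thm}

\begin{cor}[The Threshold at One Half]
In large games of density $\rho<1/2$, wheels in which no two cards share more than half of their numbers have $\limsup R\le0$. This fails at $\rho=1/2$.
\end{cor}

\pf Take $\theta=1/2$. Then $1-\beta=\rho/(2\delta)>\rho/(1+\sqrt\delta)=1-\sqrt\delta$, and $[\delta,\beta]\subset(1/2,1)$. So \eqref{E:hyp} holds. At $\rho=1/2$ use Theorem \ref{T:win} with $q=2$.
\done

Call a sequence of wheels \emph{balanced} if the largest overlap of two cards is at most $(\rho+o(1))r$.

\begin{cor}[The Prime-Power Condition]
There are large games of density $\rho$ with balanced wheels and $\limsup R>0$ if and only if $1/(1-\rho)$ is a prime power.
\end{cor}

\pf If $1/\delta$ is not a prime power, then \eqref{E:hyp} holds for $\theta$ slightly above $\rho$. If it is, use Theorem \ref{T:win}.
\done

\begin{cor}[The Cost of Buying the Pot]
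Under the assumptions of Theorem \ref{T:main}, if the wheel is certain to have a complete card after $j$ calls, then $s\pi(j)\to\infty$.
\end{cor}

\pf In that case $S\le s\pi(j)$ always. Apply (i).
\done

By contrast, the projective wheel gives such a guarantee with $s\pi(j)\to q/(q-1)$.

The proof of Theorem \ref{T:main} passes to a limit game, where a card is a vector in a Hilbert space. We split each card into a shared part and a private part. Any dependence among the private parts is then shown to be the dependence of a matroid, and the matroid is shown to have no circuits.

\subsection{The Limit Game}

Give the ball called at position $J+1-k$ the index $k$. A card \emph{needs} the indices of its balls and \emph{avoids} all others. It is complete after $J-t$ calls, which we call \emph{stage} $t$, when it avoids every index $k\le t$.

A \emph{cage} is a set $P\subset\Z$ that differs from $(-\infty,0]$ in finitely many elements. It is a possible set of uncalled balls. A \emph{finite permutation} moves only finitely many indices.

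\begin{lem}[Limit Game]\label{L:limit}
Every subsequence has a further subsequence along which \eqref{E:mean} holds and $(X_t)_{t\in\Z}$ converges in law to the counts of complete cards in the following object. It is a random countable set $\Y$ of cards $y$, each with a set $M_y\subset\Z$ of needed indices that is bounded below. The cards carry independent uniform labels, by which we identify them.
\begin{enumerate}
\item[(a)] The law is invariant under finite permutations of $\Z$, and $E[X_t]\le\lambda\delta^t$.
\item[(b)] Let the \emph{type} $\omega_k\in\{0,1\}^{\Y}$ of ball $k$ record which cards avoid it. There is a random probability measure $\mu$ on $\{0,1\}^{\Y}$, unchanged by finite permutations, with this property. For every cage $P$, the types $\omega_k$, $k\notin P$, are independent with law $\mu$, given the $\sigma$-field $\G_P$ generated by $\Y$, $\mu$ and the \emph{traces} $M_y\cap P$.
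\item[(c)] Let $H_y$ be the set of types that $y$ avoids, and $H_A=\bigcap_{y\in A}H_y$. Almost surely, for all $x\ne y$ and all finite $A\subset\Y$,
\[
 \mu(H_x)=\delta,\qquad\mu(H_x\cap H_y)\le\delta\beta,\qquad\mu(H_A)\ge\delta^{|A|}.
\]
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{A:limit}. Each trace is finite and belongs to finitely many cards. So, relative to a cage, we can \emph{name} a card by its trace and by the rank of its label among the cards with that trace. Every almost sure statement below involves only countably many choices of cages and names, and we take all of them to hold at once.

Write $1_y$ for the indicator of $H_y$. Inner products and conditional expectations $E_\mu$ refer to $L^2(\mu)$, and inclusions between sets of types hold up to $\mu$-null sets. A \emph{cylinder} depends on finitely many cards. By (b), a cylinder contains some $\omega_k$ if and only if it has positive measure.

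\begin{lem}[Repetition]\label{L:rep}
Let $P$ be a cage and $B\subset P$ a finite set. Let events $E(l_1,\dots,l_d)$ be indexed by distinct elements of $P\setminus B$, and suppose finite permutations of $P\setminus B$ permute them accordingly. Almost surely, either none occurs, or the fraction that occur among $d$-tuples from the first $N$ elements of $P\setminus B$ has a positive limit.
\end{lem}

\pf The fractions form a reverse martingale. Its limit is the conditional probability of any one of the events given the invariant $\sigma$-field. That probability is almost surely positive on the event itself.
\done

\subsection{The Shared Part of a Card}

Let $\F_i$ be the $\sigma$-field on types generated by the cards that avoid $i$. For $i\in M_x$ put
\[
 w_{x,i}=E_\mu[1_x\mid\F_i].
\]
Let $\A$ be the set of weak limits of sequences $1_{y_m}$ with distinct $y_m$. It is weakly closed and is determined by $(\Y,\mu)$. By Lemma \ref{L:limit}(c), for $w,w'\in\A$ and $y\in\Y$,
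\begin{equation}\label{E:inner}
 \int w\,d\mu=\delta,\qquad\|w\|^2\le\delta\beta,\qquad\ip w{w'}\ge\delta^2,\qquad\ip w{1_y}\ge\delta^2 .
\end{equation}

\begin{lem}[Copies]\label{L:copy}
Let $(h_y)$ be a bounded family in $L^2(\mu)$ determined by $(\Y,\mu)$. If $i\in M_x$, there are distinct cards $y_m$ avoiding $i$ such that $\ip{h_{y_m}}\phi\to\ip{h_x}\phi$ for all $\phi\in L^2(\F_i)$. In particular $w_{x,i}\in\A$.
\end{lem}

\pf Choose a cage $P$ with $M_x\cap P=\{i\}$. Fix finitely many cylinder functions $\phi_a$ of named cards that avoid $i$, and let $B$ be the union of their traces. For a rational open box $O$, let $E(l)$ be the event that some card $y$ with trace $\{l\}$ has $(\ip{h_y}{\phi_a})_a\in O$. If $E(i)$ occurs, then infinitely many $E(l)$ occur, by Lemma \ref{L:rep}. A diagonal argument gives the sequence. For $h_y=1_y$ the sequence lies in $L^2(\F_i)$, so it converges weakly to $w_{x,i}$.
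\done

\begin{lem}[Two Values]\label{L:two}
For $i\in M_x$ we have $w_{x,i}=b_{x,i}1_{V_{x,i}}$, with a constant $b_{x,i}\in[\delta,\beta]$ and a set $V_{x,i}\supset H_x$ of measure $\delta/b_{x,i}$.
\end{lem}

The proof is in Appendix \ref{A:two}. Its idea is that a shared part with two different positive values would make the number of nearly complete cards fluctuate without bound as balls are exchanged.

\begin{lem}[Finding a Ball]\label{L:ball}
Let $\Gamma$ be the intersection of finitely many sets, each either an $H_y$ or a set $\{w>0\}$ with $w\in\A$ measurable with respect to $\G_P$. If $E$ is a cylinder and $\mu(\Gamma\cap E)>0$, there is an index $j$ with $\omega_j\in E$ such that each of these sets belongs to $\F_j$.
\end{lem}

\pf For each $w$, choose distinct cards with $1_{y_m}\to w$ weakly. Taking the first suitable name at each step makes the choice $\G_P$-measurable. The integral of $w$ over $\bigcap_{m\ge N}H_{y_m}^c$ is zero, so $\{w>0\}\subset\limsup H_{y_m}$. Replace each set $\{w>0\}$ in $\Gamma\cap E$ by this larger set. The result is $\G_P$-measurable and has positive measure, so it contains some $\omega_j$ with $j\notin P$. Then infinitely many $y_m$ avoid $j$, which gives $w\in L^2(\F_j)$. Each card $y$ with $H_y$ among our sets also avoids $j$.
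\done

Note that $w_{x,i}$ is $\G_P$-measurable whenever $i\in P$. We now begin to use $\beta^2<\delta$.

\begin{lem}[Shared and Private Parts]\label{L:shared}
Let $w_x$ be the orthogonal projection of $1_x$ on the closed span of $\A$. Then $w_x\in\A$, and $w_x=b_x1_{V_x}$ with $b_x\in[\delta,\beta]$ and $V_x\supset H_x$. Moreover,
\begin{equation}\label{E:shared}
 E_\mu[w_x\mid\F_i]=w_{x,i}\quad\text{for every }i\in M_x .
\end{equation}
\end{lem}

\pf For $i,i'\in M_x$, \eqref{E:inner} gives $\mu(V_{x,i}\cap V_{x,i'})\ge\delta^2/\beta^2>\delta=\mu(H_x)$. Lemma \ref{L:ball}, with $E=H_x^c$, gives $j\in M_x$ such that both sets lie in $\F_j$. Both contain $H_x$, so both contain $V_{x,j}$. Hence the countable family $(V_{x,i})$ is directed downward. Let $V_x$ be its intersection, $b_x=\delta/\mu(V_x)$ and $w=b_x1_{V_x}$. Then $w$ is a norm limit of functions $w_{x,i}$, so $w\in\A$ and $b_x\in[\delta,\beta]$.

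Let $y\ne x$. Then
\[
 \mu(H_y\cap V_{x,i})\ge\delta^2/\beta>\delta\beta\ge\mu(H_y\cap H_x).
\]
So there is $j\in M_x$ with $H_y,V_{x,i}\in\F_j$. For this $j$ we have $\ip{1_x-w_{x,j}}{1_y}=0$ and $V_x\subset V_{x,j}\subset V_{x,i}$. Letting $V_{x,i}$ decrease to $V_x$ shows that $e_x=1_x-w$ is orthogonal to $1_y$. Therefore $e_x$ is orthogonal to $\A$, and $w=w_x$.

It also follows that the vectors $e_y$ are pairwise orthogonal, so they tend weakly to zero along any sequence of distinct cards. Lemma \ref{L:copy} with $h_y=e_y$ shows that $e_x$ is orthogonal to $L^2(\F_i)$. This is \eqref{E:shared}.
\done

\subsection{The Matroid of a Wheel}

For finite $A\subset\Y$ define $\cl(A)=\{x:H_A\subset H_x\}$. In words, every ball on the card $x$ is on some card of $A$. Let $\mathcal E$ be the $\sigma$-field generated by all the sets $V_y$, and write $V_B=\bigcap_{y\in B}V_y$. Since $V_B\supset H_B$, all finite intersections of sets $H_y$ and $V_y$ have positive measure.

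\begin{lem}[Covered or Independent]\label{L:dich}
If $x\notin\cl(A)$, then
\[
 E_\mu\bigl[1_x\mid\mathcal E\vee\sigma(H_y:y\in A)\bigr]=w_x .
\]
\end{lem}

\pf We first show, by induction on the finite set $B$, that $\Gamma=H_A\cap V_B$ is not contained in $H_x$. This holds for empty $B$. Suppose that $\Gamma\not\subset H_x$ but $\Gamma\cap V_z\subset H_x$. Then $\Gamma\setminus H_x$ has positive measure and is disjoint from $H_z$. Lemma \ref{L:ball} gives $j\in M_x\cap M_z$ with $\Gamma\in\F_j$. On $\Gamma$,
\[
 E_\mu[1_{V_z}\mid\F_j]\le w_{x,j}\le\beta .
\]
By \eqref{E:shared} the left side equals $w_{z,j}/b_z$, which is either zero or at least $\delta/\beta>\beta$. It must then vanish on $\Gamma$. So $\mu(\Gamma\cap V_z)=0$, a contradiction.

Hence, for every finite $B$, Lemma \ref{L:ball} gives $j\in M_x$ such that $\F_j$ contains $H_y$ for $y\in A$ and $V_y$ for $y\in B$. By \eqref{E:shared}, $1_x-w_x$ is orthogonal to every function of these sets. Since $B$ is arbitrary and $w_x$ is $\mathcal E$-measurable, the lemma follows.
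\done

Fix a finite set $K\subset\Y$. Draw $\omega$ from $\mu(\,\cdot\mid V_K)$ and put $\Phi=\{y\in K:\omega\in H_y\}$. For $A\subset K$ let $p(A)>0$ be the probability that $A\subset\Phi$. By Lemma \ref{L:dich}, for $x\in K$,
\begin{equation}\label{E:flat}
 p(A\cup\{x\})=\begin{cases}p(A)&\text{if }x\in\cl(A),\\ b_x\,p(A)&\text{otherwise.}\end{cases}
\end{equation}
Clearly $\cl$ is a closure operator. It has the exchange property. Indeed, if $x\in\cl(A\cup\{y\})\setminus\cl(A)$, then $y\notin\cl(A)$ and $p(A\cup\{x,y\})=b_yp(A)$. If also $y\notin\cl(A\cup\{x\})$, this probability would be $b_xb_yp(A)$, which is smaller.

So $\cl$ defines a matroid on $\Y$, and $\Phi$ is a random flat of its restriction to $K$. The matroid is simple, because $\mu(H_x)<1$ and $\mu(H_x\cap H_y)<\mu(H_y)$.

\begin{lem}[One Circuit Forces a Geometry]\label{L:circ}
Almost surely, if the matroid has a circuit, then $[\delta,\beta]$ contains the reciprocal of a prime power.
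\end{lem}

\pf \emph{Step 1: there is a circuit with at least four cards.} Suppose $\{x,y,y'\}$ is a circuit. Choose $i\in M_y\setminus M_x$ and a cage in which $x$ has empty trace and $y$ has trace $\{i\}$. By Lemma \ref{L:rep}, for infinitely many $l$ there is a circuit $\{x,y_l,y_l'\}$ in which $y_l$ has trace $\{l\}$. Take two such indices $l,m$. The ball $l$ shows that $y_l\notin\cl(\{x,y_m\})$, so the two circuits lie on different lines through $x$. The four cards $y_l,y_l',y_m,y_m'$ have rank 3, and any three of them span. They form a circuit.

\emph{Step 2: growth is faster than quadratic.} Let $\{x,y_1,\dots,y_d\}$ be a circuit with $d\ge3$. Since the $y_a$ are independent, each needs an index $i_a$ that the others avoid. Choose a cage $P$ in which $y_a$ has trace $\{i_a\}$ for every $a$. Let $E(l_1,\dots,l_d)$ be the event that some cards with traces $\{l_1\},\dots,\{l_d\}$ form a circuit together with one more card. That last card has trace exactly $\{l_1,\dots,l_d\}$, because each member of a circuit is covered by the others.

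Restrict to the first $N$ indices of $P$. By Lemma \ref{L:rep} and the last remark, there are at least $\gamma N^d$ distinct such last cards, for some $\gamma>0$ and all large $N$. They lie in the closure of the cards whose trace is a single one of these indices. There are $O(N)$ of those, by the strong law for integrable exchangeable sequences. So the matroid has simple restrictions of rank $O(N)$ with at least $\gamma N^3$ elements.

\emph{Step 3: the densities of flats.} Let $\mathcal N$ be a simple minor of the restriction to a finite set $K$, obtained by contracting $C$ and deleting other elements. Condition on $C\subset\Phi$. The elements of $\mathcal N$ in $\Phi$ form a flat of $\mathcal N$. By \eqref{E:flat} they are included pairwise independently, with probabilities in $[\delta,\beta]$. The fraction included has variance at most $1/(4|\mathcal N|)$. Hence $\mathcal N$ has a flat whose share of the elements is within $|\mathcal N|^{-1/2}$ of $[\delta,\beta]$.

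Apply the Growth Rate Theorem to the class of all minors of finite restrictions. Step 2 excludes case (1). Case (3) is excluded because the flats of a long line have shares $0$, $1/|\mathcal N|$ and $1$, while $0<\delta\le\beta<1$. So the class contains $PG(D-1,q)$ for a fixed $q$ and every $D$. The flats of this geometry have shares $(q^{D-h}-1)/(q^D-1)$, within $1/(q^D-1)$ of $q^{-h}$. Letting $D\to\infty$ shows that $[\delta,\beta]$ contains $q^{-h}$ for some $h\ge1$.
\done

\subsection{Proof of Theorem \ref{T:main}}

It suffices to work along a subsequence given by Lemma \ref{L:limit}. By \eqref{E:hyp} and Lemma \ref{L:circ} there are no circuits. So Lemma \ref{L:dich} applies whenever $x\notin A$. It says that under $\mu$ the indicators $1_y$ are mutually independent given $\mathcal E$, with conditional means $w_y\le\beta$.

By monotonicity it is enough to prove (i) for $v=\lambda\delta^t(\delta+u\rho)$ with $t\in\Z$ and $0<u<1$. Call a card \emph{early} if it is complete at stage $t+1$, or is complete at stage $t$ and has label at most $u$. By \eqref{E:mean} and the definition of scores, $P[S>v]$ converges to
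\[
 E\bigl[1_{\{X_{t+1}=0\}}(1-u)^{X_t}\bigr],
\]
which is the probability that the limit game has no early card. The expected number of early cards is at most $v$.

Fix $T\ge1$. Only the finitely many cards that are complete at stage $t-T$ can be early. Condition on $\G_{(-\infty,t-T]}$ and on the values $w_y(\omega_k)$ for these cards and $t-T<k\le t+1$. The cards are now early independently, with probabilities $p_y\le\beta^T$, and $E[\sum p_y]\le v$. By Jensen's inequality,
\[
 P[\text{no early card}]=E\Bigl[\prod_y(1-p_y)\Bigr]\ge E\Bigl[\exp\Bigl(-\frac{\sum_yp_y}{1-\beta^T}\Bigr)\Bigr]\ge\exp\Bigl(-\frac v{1-\beta^T}\Bigr).
\]
Letting $T\to\infty$ proves (i), and Lemma \ref{L:score} gives (ii).

Under the same conditioning, $X_t$ is a sum of independent indicators with means $p_y'\le\beta^T$. Such a sum is within $\sum(p_y')^2$ of a Poisson variable in total variation. So $X_t$ is within $\beta^T\lambda\delta^t$ of a Poisson mixture with mean at most $\lambda\delta^t$. The mixing laws are tight, and (iii) follows on letting $T\to\infty$.
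\done

\section{Conclusion}

When tickets are disjoint, cooperation and convex payoffs are enough to give a syndicate an edge. In large Bingo games they are not enough for wheels of limited overlap. A balanced wheel can have a limiting edge only at the densities $1/2,\,2/3,\,3/4,\,4/5,\,6/7,\dots$, which are $1-1/q$ for prime powers $q$. It has none at $5/6$, or at any density below $1/2$.

Two limitations remain. First, the proof uses compactness and gives no rate. A 75-ball game with 100 syndicate cards of 24 numbers has $r/J\approx0.37$, but the theorem gives no numerical bound for that particular game.

Second, we have not removed the bound on overlaps. It enters only through Lemma \ref{L:limit}(c), so it can be weakened: it is enough that, for each $t$, the probability of two cards with a larger overlap both being complete at stage $t$ tends to zero. We conjecture that below density $1/2$ no bound is needed at all.

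\appendix
\section{Construction of the Limit Game}\label{A:limit}

We prove Lemma \ref{L:limit}. Let $\mathbb M_t$ be the space of subsets of $(t,\infty)\cap\Z$, with the product topology. Make $\mathbb M=\bigcup_t\mathbb M_t$ locally compact by declaring each $\mathbb M_t$ open. A wheel and an order of calls give a counting measure on $\mathbb M$, with one atom $M_y$ for each card, and $\mathbb M_t$ has mass $X_t$.

By \eqref{E:mean} these random measures are tight, so a subsequence converges in law. The sets $\mathbb M_t$ and their cylinder subsets are compact and open, so their masses converge jointly. Since $J\to\infty$ and $n-J\to\infty$, each finite permutation eventually preserves the law, and hence preserves the limit. Fatou's lemma gives the bound on $E[X_t]$. Attach independent labels to the atoms. This proves (a).

Fix a cage $P$. The cards with a given trace lie in a common $\mathbb M_t$, so there are finitely many of them. Written in terms of names, the types of the balls outside $P$ are exchangeable, jointly with the traces and labels. De Finetti's theorem gives (b). The measure $\mu$ is the limit of the empirical law of $\omega_1,\dots,\omega_N$, so it depends neither on $P$ nor on finite permutations.

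For (c), return to a finite game and condition on the balls uncalled at stage $t$. The balls $t+1,\dots,t+N$ are then a sample without replacement from the $J-t$ called balls. Among the called balls, a complete card avoids a fraction $\delta+o(1)$. Two complete cards jointly avoid a fraction at most $1-(2-\theta)\rho+o(1)=\delta\beta+o(1)$. By Chebyshev's inequality, the probability that $X_t\le K$ and that one of the corresponding sample frequencies errs by more than $\eta$ is at most $K^2/(N\eta^2)$. Pass to the limit game, and then let $N\to\infty$, $K\to\infty$ and $\eta\to0$. This gives the first two claims.

For the third, consider $k$-sets $A$ with $\mu(H_A)\le(1-\eta)\delta^k$. By (b), such a set that is complete at stage $t-T$ is still complete at stage $t$ with conditional probability at most $(1-\eta)^T\delta^{kT}$. By Markov's inequality, $X_{t-T}\le K\lambda\delta^{t-T}$ except with probability at most $1/K$. So the probability that some such set is complete at stage $t$ is at most
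\[
 1/K+(K\lambda\delta^t)^k(1-\eta)^T .
\]
Let $T\to\infty$ and then $K\to\infty$. Every finite set of cards is complete at some stage, and the claim follows.
\done

\section{Proof of Lemma \ref{L:two}}\label{A:two}

It is enough to show that $w_{x,i}$ is constant on $H_x$. Suppose it equals $b$ there. The set $\{w_{x,i}\notin\{0,b\}\}$ lies in $\F_i$ and is disjoint from $H_x$, so the integral of $w_{x,i}$ over it is zero and the set is null. Then $\|w_{x,i}\|^2=\delta b$, and \eqref{E:inner} gives $b\in[\delta,\beta]$.

After a finite permutation we may assume that $i=0$ and $M_x\cap(-\infty,0]=\{0\}$. Write $w=w_{x,0}$ and $\mu_x=\mu(\,\cdot\mid H_x)$.

\medskip\noindent\emph{Cards waiting for one ball.} For $L\ge0$ and $l\le0$, let $\Y_l^L$ be the set of cards whose trace on $(-\infty,L]$ is $\{l\}$. For a function $G$ of the game and a card, put
\[
 \Q_L[G]=\delta^{-L}E\Bigl[\sum_{x\in\Y_0^L}G(x)\Bigr].
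\]
By Lemma \ref{L:limit}, $\Q_L$ is a finite measure. Under it, the law of $x$ together with the data in $\G_{(-\infty,0]}$ does not depend on $L$. Given these, $\omega_1,\dots,\omega_L$ are independent with law $\mu_x$.

Call a bounded $G$ \emph{symmetric} if it is unchanged by finite permutations of the nonpositive indices outside some fixed finite set not containing 0. For such $G$ the averages
\[
 \frac1N\sum_{l=-N}^{-1}\ \sum_{y\in\Y_l^L}G(y)
\]
converge almost surely and in mean, by exchangeability. Let $Z_L$ be the limit for $G=1$, and write the general limit as $Z_L\overline G$. By Lemma \ref{L:rep}, $Z_L>0$ almost everywhere under $\Q_L$. Exchangeability gives $\Q_L[G]=\delta^{-L}E[Z_L\overline G]$. Applying this to $\overline G$ as well, we obtain
\begin{equation}\label{E:swap}
 \Q_L[G(x)]=\Q_L[\overline G].
\end{equation}

Now form the same averages with the functions $1_y$ in place of $G(y)$. At the point $\omega_{L+1}$ they converge to $Z_{L+1}$. That point has law $\mu$ given $\G_{(-\infty,L]}$, so the averages converge boundedly $\mu$-almost everywhere. Write the limit as $Z_Lv_L$. Then $0\le v_L\le1$, the function $v_L$ is $\F_0$-measurable and is unchanged by finite permutations of the nonpositive indices, and
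\begin{equation}\label{E:update}
 Z_{L+1}=Z_L\,v_L(\omega_{L+1}).
\end{equation}
Taking $G(y)=\ip{1_y}{h(v_L)}$ in \eqref{E:swap} gives
\begin{equation}\label{E:calib}
 \Q_L\bigl[\ip{1_x}{h(v_L)}\bigr]=\Q_L\bigl[\ip{v_L}{h(v_L)}\bigr].
\end{equation}
This holds for bounded $h$, and by monotone convergence for all $h\ge0$.

\medskip\noindent\emph{Step 1: $\Q_L[\|v_L-w\|^2]\to0$.} Since $v_L$ is $\F_0$-measurable, \eqref{E:calib} gives $\Q_L[\ip w{v_L}]=\Q_L[\|v_L\|^2]$. Hence
\begin{equation}\label{E:norm}
 \Q_L[\|v_L-w\|^2]=\Q_L[\ip{w-v_L}w].
\end{equation}
Let $\phi$ be the indicator of a cylinder in cards that avoid 0, named relative to $(-\infty,0]$. Put $m_L=(\delta/L)\sum_{k=1}^L\phi(\omega_k)$. The function $G(y)=|\ip{1_y}\phi-m_L|$ is symmetric, and $\Q_L[G(x)]=O(L^{-1/2})$ by the law of large numbers. By convexity and \eqref{E:swap}, the same bound holds for $\Q_L[|\ip{v_L}\phi-m_L|]$. As $\ip{1_x}\phi=\ip w\phi$, we get
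\[
 \Q_L[|\ip{w-v_L}\phi|]\to0 .
\]
Let $w^{(a)}$ be the conditional expectation of $1_x$ given the cards with the first $a$ names that avoid 0. It is a combination of at most $2^a$ such indicators $\phi$, with coefficients in $[0,1]$. The quantity $\Q_L[\|w-w^{(a)}\|]$ does not depend on $L$ and tends to zero as $a\to\infty$. So the right side of \eqref{E:norm} tends to zero.

\medskip\noindent\emph{Step 2: one ball has no influence.} Put $g=w-\int w\,d\mu_x$. For bounded measurable $\psi$ we claim that
\begin{equation}\label{E:zero}
 \Q_{L+1}[\psi(Z_{L+1})\,g(\omega_{L+1})]=0 .
\end{equation}
Let $P=(-\infty,-T-1]\cup\{0\}$ and $I=\{-T,\dots,-1\}\cup\{1,\dots,L+1\}$. A card lies in $\Y_0^{L+1}$ exactly when its trace on $P$ is $\{0\}$ and it avoids $I$. Under $\Q_{L+1}$, given $x$ and $\G_P$, the types $\omega_k$ with $k\in I$ are therefore independent with law $\mu_x$.

The function $g$ is determined by $x$ and $\G_P$, and $Z_{L+1}$ is unchanged by permutations of $I$. So in \eqref{E:zero} we may replace $g(\omega_{L+1})$ by the average of $g(\omega_k)$ over $I$. That average has $L^2$ norm $O(|I|^{-1/2})$. Letting $T\to\infty$ proves \eqref{E:zero}.

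By \eqref{E:update}, and because $\int g\,d\mu_x=0$, equation \eqref{E:zero} can be written as
\[
 \Q_L\Bigl[\int\bigl(\psi(Z_Lv_L)-\psi(Z_L)\bigr)\,g\,d\mu_x\Bigr]=0 .
\]
By \eqref{E:calib}, $v_L>0$ almost everywhere for $\Q_L\otimes\mu_x$. Since $v\log^2v\le1$ on $[0,1]$, \eqref{E:calib} also bounds $\log v_L$ in $L^2(\Q_L\otimes\mu_x)$, uniformly in $L$. Let $\psi$ be the logarithm clipped to $[-K,K]$, so that $|\psi(Z_Lv_L)-\psi(Z_L)|\le|\log v_L|$. Letting $K\to\infty$ gives
\begin{equation}\label{E:cov}
 \Q_L\Bigl[\int g\log v_L\,d\mu_x\Bigr]=0 .
\end{equation}

\medskip\noindent\emph{Step 3: the limit.} The law of $w$ under $\Q_L\otimes\mu_x$ does not depend on $L$. Because $w$ is a conditional expectation of $1_x$, it is positive almost everywhere for this measure, and $\log w$ is square integrable. By Step 1, $\log v_L-\log w\to0$ in measure. By the uniform $L^2$ bound, it also tends to zero in mean. So \eqref{E:cov} gives
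\[
 \Q_0\bigl[\operatorname{Cov}_{\mu_x}(w,\log w)\bigr]=0 .
\]
The logarithm is strictly increasing, so this covariance is nonnegative and vanishes only when $w$ is constant on $H_x$.
\done

\end{document}
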